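# Unique Characterisability of ELI-Queries under ELIF Ontologies: Undecidable with Finite Examples, Decidable with Finitely Presentable Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer theorems for temporal ontology-mediated queries assume that the non-temporal queries involved can be uniquely characterised by examples. We show that, with functional roles, this assumption cannot be checked. Unique characterisability of ELI-queries is undecidable for ELIF ontologies. It is Σ⁰₂-complete if role inclusions that do not specialise functional roles are added. The existence of finite frontiers is undecidable already for ELI. In contrast, for the same ontology languages, it is decidable whether finitely many possibly infinite examples characterise a satisfiable ELI-query. If they do, finitely presentable examples suffice and can be computed, and for DL-Lite_F they always do. We derive consequences for temporal path queries with 'next' and strict 'eventually', and for exact learning.

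## 1. Introduction

Labelled data examples can be used both to explain a query and to elicit one from a user. The question of which queries are pinned down by finitely many examples has been investigated for conjunctive queries [1], ontology-mediated queries [2] and temporal queries [3]. Jung, Ryzhikov, Wolter and Zakharyaschev [4, 5] connect the last two settings by transfer theorems that take characterisations of non-temporal queries as input.

Two constructions supply this input: frontiers, for some dialects of DL-Lite, and split-partners, for ALCHI. Both can fail in the presence of functional roles, and even together they do not account for all characterisable queries [5]. One may thus ask whether there is any effective criterion of characterisability. One may also ask, as [4] does, whether infinite but finitely presentable examples help. We answer both questions for Horn description logics with functional roles.

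Our queries are ELIQs, that is, ELI-concepts. An ELHIF *ontology* O is a finite set of

- inclusions C ⊑ D, where C is an ELI-concept and D an ELI-concept or ⊥,
- role inclusions R ⊑ S, and
- functionality constraints func(R).

It is in ELI(HF) if, for each R ⊑ S in O, neither S nor S⁻ is functional. This restriction is familiar from DL-Lite [6]. The language ELI(HF) contains ELHI, ELIF, DL-Lite_H and DL-Lite_F as defined in [5].

An *example* is a pointed data instance (D, a). It *entails* q if O, D ⊨ q(a). A pair (E⁺, E⁻) of finite sets of examples *uniquely characterises* q wrt O if, up to equivalence wrt O, q is the one ELIQ entailed by all examples in E⁺ and none in E⁻. A *strict generalisation* of q is an ELIQ t with q ⊨_O t and t ⊭_O q. A *frontier* of q is a set of strict generalisations such that every strict generalisation follows from one of them.

**Non-temporal case.** With finite examples, there is no effective criterion.

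**Theorem 1.** *Let examples be finite.*

*(i) It is undecidable whether a concept name is uniquely characterisable wrt a given ELIF ontology.*

*(ii) For ELI(HF) and for ELHIF ontologies, unique characterisability of ELIQs is Σ⁰₂-complete. The size of a smallest characterisation, where one exists, has no computable bound.*

*(iii) For ELI ontologies, it is undecidable whether a concept name has a finite frontier. It is also undecidable whether one given positive and one given negative example uniquely characterise it.*

By (ii), neither the characterisable nor the non-characterisable queries can be enumerated. Part (iii) holds although every satisfiable ELIQ has a computable characterisation wrt every ELI ontology [5].

Infinite examples change the picture. Say that two strict generalisations t, t′ of q *clash* if t ∧ t′ ⊨_O q. The *width* of q is the supremum of the sizes of finite sets of pairwise clashing strict generalisations. *Regular examples*, defined in Section 5, are either finite or presented by finite automata. ELIQ entailment is decidable for them.

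**Theorem 2.** *For an ELI(HF) ontology O and an ELIQ q satisfiable wrt O, the following are equivalent:*

*(a) q is uniquely characterised by finitely many, possibly infinite, examples;*

*(b) q is uniquely characterised by finitely many regular examples;*

*(c) q has finite width.*

*These conditions are decidable. If q has finite width k, one can compute a characterisation with one finite positive and k regular negative examples, and fewer negative examples do not suffice. If O is in DL-Lite_F, the conditions always hold.*

**Temporalisation.** The class LTL_p^{○◇}(ELIQ) of [4] consists of the path queries

φ = q₀ ∧ o₁(q₁ ∧ o₂(… ∧ oₙqₙ)),

where the qᵢ are ELIQs and each oᵢ is ○ (next) or ◇ (strictly later). Temporal examples are finite sequences of snapshots.

**Theorem 3.** *For ELI(HF) ontologies, unique characterisability of satisfiable queries within LTL_p^{○◇}(ELIQ) is Σ⁰₂-complete with finite snapshots and decidable with regular snapshots. Regular snapshots suffice whenever arbitrary ones do. For DL-Lite_F ontologies they always suffice.*

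**Learning.** In [4], characterisations yield learning algorithms because they are constructed effectively. With finite examples, this link breaks down in general. Regular examples restore it.

**Theorem 4.** *Consider learners that receive an ELI(HF) ontology and a positive example, and ask membership queries.*

*(i) No learner that asks about finite examples identifies every ELIQ that is uniquely characterisable by finite examples, whatever its running time.*

*(ii) Some learner that asks about regular examples identifies every satisfiable ELIQ of finite width. In particular, it identifies every satisfiable ELIQ wrt every DL-Lite_F ontology.*

## 2. Related Work

Funk, Jung and Lutz [2] construct frontiers for DL-Lite_H and a fragment of DL-Lite_F. For full DL-Lite_F, they show that finite frontiers and learnability can fail. We borrow their device of an infinite inverse-functional path.

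For ELI ontologies, undecidability is known for separating examples by a concept [7] and for the existence and verification of least general generalisations [8]. The idea of running a machine on a product of two trees, moving along a role and then its inverse, comes from this line of work. There, the product arises from several positive examples. Here a single positive example always suffices and the negative ones can be chosen freely, so the second tree has to be forced into them.

Transfinite words have been used as examples for propositional LTL without ontologies [9, 10]. Characterisations by finite interpretations are studied for concepts in [11] and for ontologies in [12]. Our type labellings adapt the templates of [13], which also underlie the split-partners of [5]. The role of width is modelled on the Erdős–Tarski description of posets that are finite unions of ideals [14].

## 3. Ontologies and Queries

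Fix an ELI(HF) ontology O, write ⊨ for ⊨_O, and let F be the set of roles R with func(R) ∈ O. ELIQs are the terms

t ::= ⊤ | A | t ∧ t | ∃R.t,

where R is a role name or its inverse. We also view them as trees in which each edge carries one role. We write ∃R for ∃R.⊤, and ∃w.t for ∃R₁…∃Rₙ.t if w = R₁…Rₙ.

Data instances may be countably infinite, and distinct individuals denote distinct elements. An instance is *functional* if no individual has two R-successors for any R ∈ F. Satisfiable instances are functional.

An ELIQ is *reduced* if its tree is functional. Merging successors turns any t into an equivalent reduced ELIQ. We denote its tree, pointed at the root, by t̂.

Given an ELIQ q, let cl be the set of subconcepts of O and q. A *type* is the set of concepts in cl true at some element of some model of O. A triple (τ, R, τ′) is *realised* if some model of O has an R-edge from an element of type τ to one of type τ′. Types, realised triples and entailment over finite instances are computable, even for ELHIF [15].

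A labelling λ of the individuals of D by types is *valid* if

- A(d) ∈ D and A ∈ cl imply A ∈ λ(d), and
- R(d, d′) ∈ D implies that (λ(d), R, λ(d′)) is realised.

**Lemma 5.** *Let D be functional. Then O, D ⊭ q(a) iff D has a valid labelling λ with q ∉ λ(a).*

*Proof.* For (⇒), take the types in a countermodel.

For (⇐), extend D and λ by treating, in a fair order, every element d and every ∃R.C ∈ λ(d). If R ∈ F and d already has an R-successor d′, do nothing: C ∈ λ(d′) by validity. Otherwise add a fresh R-successor, labelled by a type τ′ ∋ C such that (λ(d), R, τ′) is realised.

The limit is functional and validly labelled. Add the concept names in the labels and the edges required by role inclusions. The labelling stays valid, and no edge with a functional role is added. By induction on C ∈ cl, an element d satisfies C iff C ∈ λ(d). So we have a model of O and D refuting q at a. ∎

It follows that t̂ entails q iff t ⊨ q. Indeed, a match of t at an element refuting q induces a labelling of t̂ as in the lemma.

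A *cover* of q is a set of examples, none entailing q, such that every strict generalisation of q is entailed by one of them.

**Lemma 6.** *If (E⁺, E⁻) uniquely characterises q, then E⁻ is a cover of q. If E⁻ is a finite cover of q, then ({q̂}, E⁻) uniquely characterises q.*

*Proof.* A strict generalisation is entailed by all positive examples, so it must be excluded by a negative one. Conversely, a query entailed by q̂ is either equivalent to q or a strict generalisation of q. ∎

## 4. Unique Characterisability by Finite Examples

We encode a counter machine as a walk in two trees. The query Q will generate an infinite ray from which the first tree can be entered. A negative example has to imitate the ray but can name only finitely many of its points. Beyond them, the ontology supplies the second tree.

**Machines.** A *machine* M has two integer counters and finitely many states. Each state p has an *owner* in {1, 2} and residues ρ₁(p), ρ₂(p) modulo 3. A *configuration* is a triple (p, k₁, k₂) with kⱼ ≡ ρⱼ(p).

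A *rule* e = (p, g, d, p′) has a guard g ∈ {=0, ≠0} and an increment d ∈ {−1, 0, 1}. Its owner is the owner i of p. It applies in state p if k_{3−i} satisfies g. It then adds d to kᵢ and enters p′. We require that p′ has owner 3−i and that its residues are those of p updated accordingly. There is at most one rule for each p and g.

The initial state p₀ has owner 1, both residues 0, and a rule e₀ with guard =0. Final states have owner 1 and no rules. Let W(M) be the set of n ∈ ℕ such that the run from (p₀, 3n, 0) reaches a final state.

Any two-counter machine can be put in this form by inserting idle rules and recording residues. So '0 ∈ W(M)' is undecidable. Moreover:

(†) From an index of a recursively enumerable set W, one can compute M with W(M) = {2ᵐ | m ∈ W}.

This is Minsky's simulation of registers by prime exponents [16]. The machine divides its input by 3 and checks that the result is positive and that all registers but the first are empty. After a successful simulation, it empties the registers and checks that the remaining number is 1. By (†), finiteness of W(M) is Σ⁰₂-hard [17].

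**A maze.** For i = 1, 2, define an undirected tree Tᵢ. Its *spine* is ℤ, with k adjacent to k+1. For every rule e = (p, g, d, p′) with owner 3−i and every k ≡ ρᵢ(p) satisfying g, it has a *tooth*, which is a path

k — stem(e, k) — tip(e, k).

The *foot* of each of these three nodes is k. Their *colours* are k mod 3, stem(e) and tip(e). Adjacent nodes have different colours, and so do any two neighbours of a node.

A rule e = (p, g, d, p′) with owner i *tolerates* the following nodes of Tᵢ:

- the spine nodes congruent to ρᵢ(p) or ρᵢ(p′);
- the stems and tips of the rules that end in p or begin in p′.

A pair (x₁, x₂) ∈ T₁ × T₂ is *open* if one component is the tip of a rule that tolerates the other. This depends only on the two colours. Two pairs are *adjacent* if, in each component, they are equal or adjacent. A pair is *final* if x₁ is the tip of a rule ending in a final state. Let zₙ be the open pair (3n, tip(e₀, 0)).

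**Lemma 7.** *n ∈ W(M) iff some path of open pairs leads from zₙ to a final pair.*

*Proof.* (⇒) Suppose the run applies a rule e with owner i, changing kᵢ to kᵢ′, and then applies f. Suppose x_{3−i} = tip(e, k_{3−i}), and xᵢ is either kᵢ or the tip of the previous rule at kᵢ. This holds initially.

Move xᵢ to kᵢ, then to kᵢ′, and then to tip(f, kᵢ′). All nodes on the way are tolerated by e, and the supposition now holds for f. The last rule has owner 2, so we end in a final pair.

(⇐) Say that a rule e = (p, g, d, p′) with owner i *governs* a pair x if x_{3−i} is a stem or tip of e and e tolerates xᵢ. The foot m of xᵢ is then congruent to ρᵢ(p) or ρᵢ(p′). Let σ_e(x) be the application of e in which

- counter 3−i equals the foot of x_{3−i}, and
- counter i has old value m if m ≡ ρᵢ(p), and new value m if m ≡ ρᵢ(p′).

If both congruences hold then d = 0, so this is well defined. We make two observations.

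(1) Suppose neither component of x is on the spine, and they belong to rules e and f. Then e governs x iff f does, since both statements mean that one rule ends in the state where the other begins. In that case σ_e(x) and σ_f(x) share the configuration formed by this state and the two feet.

(2) If e governs adjacent pairs x and y, then σ_e(x) = σ_e(y). Indeed, the feet can differ only if xᵢ and yᵢ are distinct adjacent spine nodes. These are then m ≡ ρᵢ(p) and m′ ≡ ρᵢ(p′), in some order. Since |m′ − m| = 1 and m′ − m ≡ d, we have m′ = m + d.

Now let x and y be adjacent open pairs, where x_{3−i} is the tip of a rule e tolerating xᵢ. Then y_{3−i} is a stem or tip of e. As y is open, e governs y, either directly or by (1). By (1) and (2), all applications σ along an open path therefore lie in one undirected component of the configuration graph.

For a path from zₙ to a final pair, this component contains (p₀, 3n, 0). It also contains a final configuration, because the rule at x₁ governs the final pair, again directly or by (1). Since M is deterministic and final states have no rules, of two configurations linked by a step either both reach a final state or neither does. So n ∈ W(M). ∎

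**The two trees.** Subdivide every edge of Tᵢ by an *ordinary midpoint*, with P-edges from both ends to the midpoint. Call the old nodes *main*. Add pendant midpoints in the same way: gₙ at the spine node 3n of T₁, for each n ≥ 0, and v_* at tip(e₀, 0) in T₂. This gives trees T₁′ and V.

Root V at v_* and colour it by a function β. Main nodes keep their colours. An ordinary midpoint gets the unordered pair of the colours of its ends, and v_* gets a new colour ∗. The neighbours of each node still have distinct colours. Let B consist of these colours and a spare colour ∘, all regarded as concept names. Put R_v = P for main v, and R_v = P⁻ for midpoints v.

Label T₁′ with concept names as follows.

- A main node x₁ carries the colours of all x₂ such that (x₁, x₂) is open. It also carries H if it is the tip of a rule ending in a final state.
- An ordinary midpoint carries the colours of all ordinary midpoints of V.
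- Each gₙ carries only ∗.

We use two versions of a *target tree* 𝒯. Both have root u₀ and a ray u₀, u₁, … in which the edge from u_k to u_{k+1} has role r_{k mod 2}.

- In the *first version*, each u_{6n} has a go-edge to the node g₀ of a fresh copy of T₁′. Every n is called *bad* if 0 ∈ W(M), and none otherwise.
- The *second version* is T₁′ itself. Here u_{2k} is the spine node k, and u_{2k+1} is the midpoint between k and k+1. The P-edges along the ray are replaced by r₀- and r₁-edges, and the P-edge from u_{6n} to gₙ by a G-edge. We call n *bad* if n ∈ W(M).

In the second version, the role inclusions (a10) below restore the P-edges and supply the go-edges.

**The ontologies.** Take a concept name U_u for each node u of 𝒯, using the same name for nodes with isomorphic labelled subtrees. Take names V_v for the nodes of V in the same way, but also distinguish the colour of the parent. By periodicity, there are finitely many names, and they can be computed from M. Let

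Λ = H ⊓ ⊓_{γ∈B} γ ⊓ ∃P.All ⊓ ∃P⁻.All ⊓ ∃s⁻.All.

The axioms are as follows, where j ∈ {0, 1} and γ, δ ∈ B.

- (a1) Q ⊑ ∃s.U_{u₀} ⊓ ∃s.C₀.
- (a2) U_u ⊑ K; U_u ⊑ A for each label A of u; U_u ⊑ ∃R.U_{u′} for each R-child u′ of u.
- (a3) Cⱼ ⊑ Λ ⊓ ∃rⱼ.C_{1−j} ⊓ ∃go.V_{v_*}.
- (a4) V_v ⊑ β(v) ⊓ ∃go⁻.All; V_v ⊑ ∃R_v.V_{v′} for each child v′ of v; V_v ⊑ ∃R_v.Sink_γ if no neighbour of v has colour γ.
- (a5) Sink_γ ⊑ γ ⊓ H ⊓ ∃go⁻.All ⊓ ∃P.Sink_δ ⊓ ∃P⁻.Sink_δ.
- (a6) All ⊑ A and All ⊑ ∃R.All, for all concept names A and roles R in use, including inverses.
- (a7) γ ⊓ δ ⊑ Err for γ ≠ δ; K ⊑ Err; ∃R ⊑ Err for R ∉ {P, P⁻, go⁻, s}; ∃P.Err ⊑ Err; ∃P⁻.Err ⊑ Err.
- (a8) ∃go.Err ⊑ K; ∃rⱼ.K ⊑ K; ∃rⱼ⁻.K ⊑ K; ∃s.K ⊑ Q; ∃s.∃r₁⁻ ⊑ Q.
- (a9) func(r₀⁻), func(r₁⁻).
- (a10) r₀ ⊑ P, r₁ ⊑ P⁻, G ⊑ P, G ⊑ go.

We obtain three ontologies:

- O₁, in ELI, consists of (a1)–(a8) for the first target tree;
- O₂, in ELIF, is O₁ together with (a9);
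- O₃, in ELI(HF), consists of (a1)–(a10) for the second target tree.

By (a6), All entails every ELIQ in the signature.

Over a functional instance, entailment coincides with truth in the usual *chase*. The chase satisfies A ⊑ ∃R.X by creating a fresh R-successor with *filler* X. The exception is that, if R is functional and an R-successor exists, X is added to that successor. In our ontologies the exception can only pass All to an rⱼ-predecessor. Inspecting the axioms gives two facts.

(C) An element created with filler Cⱼ that does not receive All has exactly one successor along r₀ or r₁. That successor is created with filler C_{1−j}. The element also has exactly one go-successor, which is created with filler V_{v_*}.

(V) The P-connected component of this go-successor consists of a copy of V, whose elements we call *proper*, and of *sinks*. Each element has exactly one colour, only sinks have H, and no element has Err. A proper v has exactly one R_v-neighbour of each colour.

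Put L = Λ ∧ ∃go.Sink_∗ and

f_m = ∃s.C₀ ∧ ∃s.(L ∧ ∃r₀.(L ∧ ∃r₁.( … ∃r₁.C₀))).

The second conjunct has 6m alternating r₀- and r₁-edges. Thus f₀ is equivalent to ∃s.C₀.

**Lemma 8.** *Wrt each of O₁, O₂ and O₃, we have f_m ⊭ Q. If no n ≥ m is bad, then f_m entails every strict generalisation of Q.*

*Proof.* In the chase of f_m, the root has two s-successors. Each starts an infinite ray and has no r₁-predecessor. The go-successors of ray elements lie in components as in (V), or in components consisting only of sinks. They do not receive Err. Hence no ray element receives K, and the root does not receive Q. Let b₀, b₁, … be the ray of the second conjunct.

Let t be a strict generalisation of Q, and h a match of t in the chase of Q(a). In that chase, a carries only Q and has two s-successors. One is the root u₀ of a copy of 𝒯, whose nodes u additionally carry U_u, K and Err. The other, c, is created with filler C₀. So t is a conjunction of queries ∃s.t′, which we treat separately.

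Suppose h sends the root of t′ to c. Any topmost node of t′ sent to a can be redirected to the s⁻-successor of c that has All. Hence C₀ ⊨ t′, and the first conjunct of f_m suffices.

Suppose h sends the root y₀ of t′ to u₀. The *chain nodes* of t′ are those reached from y₀ along r₀, r₁ and their inverses. The *inner nodes* are those reached from a chain node along one go-edge and then P- and P⁻-edges. As t ⊭ Q, axioms (a7) and (a8) imply the following.

- A chain node carries only colours, H and Err, and has no G-edge.
- An inner node carries at most one colour, possibly H, and nothing else. Its edges have roles P, P⁻ or go⁻.

We define a match h′ of t′ at b₀. Send a chain node y with h(y) = u_k to b_k, which satisfies Λ and Err. Send its children along P, P⁻ and s⁻ to elements with All, which takes care of their subtrees.

A go-child of y exists only if k = 6n, and it can carry no concept name other than ∗. Send it to the go-successor of b_{6n}. This is a sink if n < m, and a copy of v_* otherwise.

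Continue downwards through the inner nodes. Children along go⁻ are sent to All. Let y′ be an R-child of an inner node y, with R ∈ {P, P⁻}. Let γ be the colour of y′, or ∘ if it has none.

- If h′(y) is a sink, let h′(y′) be its R-child with filler Sink_γ.
- If h′(y) is a proper v, then by induction v and h(y) are both main or both midpoints. So R = R_v, and we let h′(y′) be the R_v-neighbour of v with colour γ.

It remains to check H. Suppose an inner node carrying H is sent to a proper element. Then so are all its inner ancestors, and n ≥ m. Proper elements do not have colour ∘, so each node y on this branch below the first carries the colour of h′(y).

Consequently, the pairs (h(y), h′(y)) of main nodes along the branch are open. Consecutive pairs are adjacent, and the last one is final. The first is z₀ in the first version and zₙ in the second. By Lemma 7, n is bad, a contradiction. ∎

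Now let n be bad, and take the path of open pairs given by Lemma 7. Let v₀, …, v_l be its second components. Choose an ordinary midpoint mⱼ adjacent to both v_{j−1} and vⱼ. Put

π = ∃P⁻.(β(v₀) ∧ ∃P.(β(m₁) ∧ ∃P⁻.(β(v₁) ∧ … ∃P⁻.(β(v_l) ∧ H)…))),

tₙ = ∃s.∃(r₀r₁)^{3n}.∃go.π.

**Lemma 9.** *For bad n, the query tₙ is a strict generalisation of Q. Suppose (D, a) entails tₙ and has at most 3n individuals. If the ontology contains (a9), or D is the tree of an ELIQ, then (D, a) entails Q.*

*Proof.* The first components of the path, joined by ordinary midpoints, give a match of π in 𝒯. So Q ⊨ tₙ. The chase of tₙ adds only Err and, for O₃, P-edges along the r₀r₁-path. So tₙ ⊭ Q.

Suppose (D, a) entails tₙ but not Q. Then D is functional. Match tₙ in its chase, and let b₀, …, b_{6n} be the image of the r₀r₁-path. By (a8), no b_k has K, and b₀ has no r₁-predecessor.

The 3n+1 elements b₀, b₂, …, b_{6n} cannot all be individuals of D. Under (a9), an equality b_{2i} = b_{2j} with i < j would give b₀ = b_{2(j−i)}, which has an r₁-predecessor. In the tree of an ELIQ, there is no directed cycle.

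The element b₀ is an individual, since only Q and All create s-successors and a has neither. So the first b_k that is not an individual was created as an rⱼ-successor of b_{k−1}. Its filler is some U_u, All, C₀ or C₁. The first two imply K, so the filler is C₀ or C₁.

No b_k has All. By (C) and induction, the only go-successor of b_{6n} is therefore created with filler V_{v_*}. By (V), the colours in π force its match to follow the proper elements v₀, m₁, …, v_l. But v_l does not have H, a contradiction. ∎

*Proof of Theorem 1.* Consider O₂ or O₃. If there are finitely many bad n, Lemma 8 shows that the tree of some f_m is a cover of Q. If there are infinitely many, Lemma 9 shows that no finite set of finite examples is a cover. By Lemma 6, Q is uniquely characterisable iff there are finitely many bad n.

(i) For O₂, this means 0 ∉ W(M).

(ii) For O₃, it means that W(M) is finite, which is Σ⁰₂-hard. For membership in Σ⁰₂, note that the definition has the form 'there is an example set such that, for all ELIQs, a decidable condition holds'.

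For the size claim, take a Turing machine T. By (†), compute a machine M_T with W(M_T) = {2ᵏ} if T halts after exactly k steps, and W(M_T) = ∅ if T does not halt. Wrt the resulting O₃, the query Q is characterisable in both cases. In the first case, every characterisation has an example with more than 3·2ᵏ individuals. A computable size bound would thus decide halting.

(iii) Consider O₁. If 0 ∉ W(M), then {f₀} is a frontier of Q by (a1) and Lemma 8, and the trees of Q and f₀ form a unique characterisation. If 0 ∈ W(M), all n are bad. By Lemma 9, each strict generalisation then entails only finitely many tₙ. So there is no finite frontier, and the two trees do not characterise Q. ∎

## 5. Unique Characterisability by Regular Examples

Let O again be any ELI(HF) ontology. A word over F is *reduced* if it has no factor RR⁻. A *twig* is a reduced ELIQ of the form ⊤, A, or ∃R.t with R ∉ F. A *strand* is a query ∃w.α, where w is a reduced word over F and α is a twig. For R ∈ F, the operator ∃R distributes over ∧. Hence every ELIQ is equivalent to a conjunction of strands.

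For a set Z of strands, define an example D(Z), pointed at the empty word ε. Take ε and all prefixes of the words occurring in Z, with edges R(w, wR). For each ∃w.α ∈ Z, attach a fresh copy of α at w.

The instance D(Z) is functional and entails every strand in Z. For finite Z, it is the tree of a reduced ELIQ equivalent to ⋀Z.

An example is *regular* if it is finite or of the form D(Z) with

Z = ⋃_{i≤m} {∃w.α | w ∈ Kᵢ, α ∈ Lᵢ}.

Here each Kᵢ is a set of reduced words given by a finite automaton, and each Lᵢ is a set of twigs given by a finite tree automaton on terms.

**Example 10.** (a) Let O consist of func(r) and

A ⊑ B ⊓ ∃r.A, B ⊑ C, ∃r.C ⊑ C, B ⊓ ∃r.C ⊑ A, ∃r.A ⊑ A.

The queries ∃rⁿ.B are pairwise clashing strict generalisations of A. So A has infinite width.

(b) Adapting [2], let O be the DL-Lite_F ontology consisting of func(r⁻) and

A ⊑ ∃r, ∃r⁻ ⊑ ∃r, ∃r ⊑ ∃s, A ⊓ ∃r⁻ ⊑ ⊥.

The query A ∧ B has the strict generalisations A ∧ ∃rⁿ.∃s.∃s⁻.∃(r⁻)ⁿ.B. Match the n-th one in the chase of a satisfiable instance with at most n individuals. Its r-path has no repetitions, so it ends in a created element. The rest of the match must then retrace the path, and the instance entails A ∧ B. So finite examples do not characterise A ∧ B, whereas regular ones do by Theorem 2.

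**Profiles.** Fix q and a finite signature containing the symbols under consideration. For reduced t, let sat(t) be the set of root types of valid labellings of t̂. Then

- sat(t ∧ t′) = sat(t) ∩ sat(t′), and
- sat(∃R.t) = {τ | (τ, R, τ′) is realised for some τ′ ∈ sat(t)}.

Reducedness can also be checked bottom-up, by recording the functional roles at the root. So, for each set S of types, the twigs α with sat(α) = S form an effectively regular tree language L_S.

The *profile* of a strand ∃w.α is (w, sat(α)). A set X of such pairs is *consistent* if ε and the prefixes of its words have a labelling λ by types such that

- all triples (λ(w), R, λ(wR)) are realised,
- λ(w) ∈ S whenever (w, S) ∈ X, and
- q ∉ λ(ε).

Twigs can be labelled independently of each other once their roots are labelled. So Lemma 5 gives:

(‡) D(Z) does not entail q iff the set of profiles of Z is consistent.

By König's lemma, X is consistent iff all its finite subsets are.

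We view X as the tuple of sets X_S = {w | (w, S) ∈ X}. Consistency is then definable in monadic second-order logic (MSO) over the full tree of words over a finite alphabet containing F. We use Rabin's theorems [18]: MSO over such a tree is decidable, and for each satisfiable formula one can compute a satisfying tuple of regular sets.

For a regular example D(Z), each X_S is the union of those Kᵢ with Lᵢ ∩ L_S ≠ ∅. So (‡) shows that *entailment of ELIQs by regular examples is decidable*.

**Lemma 11.** *For satisfiable q, the set Γ of profiles of the strands entailed by q is effectively MSO-definable.*

*Proof.* Models of O are closed under direct products, and the type of a pair is the intersection of the types of its components. So there is a least type containing q. Likewise, for every type τ and ∃R.C ∈ τ, there is a least τ′ ∋ C such that (τ, R, τ′) is realised.

Run the construction of Lemma 5 from a single point with the least type containing q, always choosing least types. This gives a tree model U of O whose root satisfies q.

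If d satisfies q in a model I of O, then U maps homomorphically to I with the root sent to d. To see this, maintain that λ(u) is contained in the type of the image of u. Send a child u′ created for ∃R.C to any R-successor e satisfying C. A product realises (λ(u), R, λ(u′) ∩ type(e)), so λ(u′) ⊆ type(e) by minimality. Hence q ⊨ t iff t holds at the root of U.

Address a child created for ∃R.C by the letter R if R ∈ F, and by the letter ∃R.C otherwise. In the first case its type does not depend on C. A finite automaton reading an address determines whether the node exists and what its type is. So U is MSO-definable in the tree of addresses.

Role inclusions add no functional edges. Hence the walk from the root along a reduced w ∈ F* exists iff w is a node of U, and then it ends at w. Therefore (w, S) ∈ Γ iff w ∈ F* is a node of U at which some twig in L_S holds.

Take an automaton for L_S. For each state p, let Y_p be the set of nodes at which some term reaching p holds. These are the least sets closed under one rule per transition. For instance, a transition ∃R(p′) → p puts all R-predecessors of Y_{p′} into Y_p, and a transition ∧(p′, p″) → p puts Y_{p′} ∩ Y_{p″} into Y_p. So the Y_p are MSO-definable, and so is Γ. ∎

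*Proof of Theorem 2.* Let Max be the family of maximal consistent subsets of Γ. It is MSO-definable by Lemma 11. As consistency is determined by finite subsets, every consistent subset of Γ extends to a member of Max. We prove three claims.

(1) *Every cover of q has at least width(q) members.* An example that entails two clashing queries entails q.

(2) *If Max has k distinct members, then width(q) ≥ k.* Let them be X₁, …, X_k. For i ≠ j, the set Xᵢ ∪ Xⱼ is inconsistent by maximality. So there are finite Yᵢ ⊆ Xᵢ with Yᵢ ∪ Yⱼ inconsistent for all i ≠ j. For each profile in Yᵢ, choose a strand entailed by q with that profile, and let tᵢ be their conjunction. By (‡), the tᵢ are pairwise clashing strict generalisations.

(3) *If Max is finite, one can compute a cover consisting of |Max| regular examples.* Compute a regular member of Max, exclude it by an MSO formula, and repeat until none is left. For each X ∈ Max, put

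Z_X = {∃w.α | (w, S) ∈ X, α ∈ L_S}.

The example D(Z_X) is regular, and it does not entail q by (‡). A strict generalisation of q is equivalent to the conjunction of a finite set Z of strands. By (‡), their profiles form a consistent subset of Γ. So Z ⊆ Z_X for some X ∈ Max, and D(Z_X) entails the generalisation.

Together with Lemma 6, these claims give (a) ⇒ (c) ⇒ (b), and (b) ⇒ (a) is trivial. They also show that the conditions hold iff Max is finite, and that then |Max| = width(q).

Finiteness of Max is decidable. By compactness of the space of tuples of sets of nodes, Max is infinite iff it has an accumulation point. This means that there is a tuple Y such that, for every finite set N of nodes, some X ∈ Max other than Y agrees with Y on N. This is an MSO sentence.

Finally, let O be in DL-Lite_F and let q have role depth d. Over a satisfiable instance, what the chase adds at an individual depends only on its concept names and on the roles of its incident edges. So entailment of q by a satisfiable tree depends only on its truncation at depth d+1. Write t| for this truncation.

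Let t and t′ be reduced strict generalisations of q. Reducing t ∧ t′ identifies only nodes of equal depth, so t ∧ t′ ⊨ q implies t| ∧ t′| ⊨ q. If t| and t′| are equivalent, this would give t ⊨ q. So clashing queries have non-equivalent truncations.

Generalisations of q use only symbols of O and q. Up to equivalence, there are finitely many such ELIQs of depth at most d+1. Hence the width is finite. ∎

## 6. Temporalisation

We use the semantics of [5]. An ELIQ holds at a moment if the snapshot at that moment entails it, and all snapshots after the last one are empty. An instance with an unsatisfiable snapshot satisfies every query.

Let φ have satisfiable domain queries q₀, …, qₙ. We may assume that φ is *trimmed*, meaning that n = 0 or qₙ is not equivalent to ⊤. Let 𝒞 be the class of finite, of regular, or of all examples.

For finite examples, the direction (⇐) below is a version of the transfer theorem of [4] without size bounds. We give a proof that also works for infinite snapshots.

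**Lemma 12.** *The query φ is uniquely characterisable within LTL_p^{○◇}(ELIQ) using snapshots from 𝒞 iff each qᵢ has a finite cover in 𝒞.*

*Proof.* As φ is trimmed, it fails in any sequence of fewer than n+1 satisfiable snapshots. In a sequence of exactly n+1, it must match each qᵢ at moment i.

(⇒) Let t be a strict generalisation of qᵢ, and obtain φ[t] by replacing qᵢ with t. Then φ[t] follows from φ. It is not equivalent to φ, as the sequence q̂₀ … t̂ … q̂ₙ shows. So it holds in some negative example. The snapshot at which t is matched entails t but not qᵢ. Thus, among the snapshots of the negative examples and the empty snapshot, those not entailing qᵢ form a finite cover.

(⇐) Take the finite alphabet consisting of the empty snapshot, the q̂ᵢ and the members of the covers, all pointed at the same individual. Label every sequence of length at most (n+1)² according to φ. Let ψ be a trimmed query, with domain queries q′₀, …, q′_m, that fits these examples.

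The query ψ holds in q̂₀ … q̂ₙ, say at moments i₀ < … < i_m ≤ n. It then holds in q̂_{i₀} … q̂_{i_m}, and hence so does φ. So m = n and qᵢ ⊨ q′ᵢ for all i. If some q′ᵢ were a strict generalisation, replacing q̂ᵢ by a member of the cover that entails q′ᵢ would separate ψ from φ. So each q′ᵢ is equivalent to qᵢ.

Suppose φ holds in a satisfiable 𝒟. Let 𝒟′ have q̂ᵢ at the moment where qᵢ is matched, and empty snapshots elsewhere. Obtain 𝒟″ by shortening to n+1 every gap of more than n+1 moments between consecutive matched moments.

The sequence 𝒟″ satisfies φ and has length at most (n+1)². So it satisfies ψ. The match of ψ leaves a moment unused in each shortened gap, and the deleted snapshots can be reinserted there. Hence ψ holds in 𝒟′, and therefore in 𝒟. The converse implication is symmetric. ∎

*Proof of Theorem 3.* By Lemmas 6 and 12, φ is characterisable iff all qᵢ are. Now apply Theorems 1(ii) and 2, taking φ = Q for hardness. ∎

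## 7. Learning

A membership query asks whether an example entails the target wrt O. The learner has to halt with an ELIQ equivalent to the target. For the lower bound, we need the queries tₙ of Section 4 to be legitimate targets.

**Lemma 13.** *For bad n, the query tₙ is uniquely characterisable wrt O₃ by finite examples.*

*Proof.* Use types for O₃ and tₙ. For each reduced strict generalisation t of tₙ, Lemma 5 gives a valid labelling of t̂ whose root type omits tₙ. The *cone* of a node y of t̂ is the partial function sending w ∈ {r₀⁻, r₁⁻}* to the type at the end of the w-walk from y.

Each such t maps into the chase of tₙ, where these walks have length at most 6n. So there are finitely many cones.

In the disjoint union of all the trees t̂, identify nodes with equal cones. The result is finite and validly labelled. It is functional, because the cone of a node determines the cone of its rⱼ⁻-successor. Pointed at the image of the root of t̂, it entails t but, by Lemma 5, not tₙ. So we have a finite cover. ∎

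*Proof of Theorem 4.* (i) Suppose such a learner exists. Given a Turing machine T, build O₃ for the machine M_T from the proof of Theorem 1. Then Q is characterisable. Run the learner on O₃ and the positive example Q(a), computing the answers for the target Q. It halts with a query equivalent to Q. Let ℓ bound the number of individuals in the examples it asked about.

Suppose T halts after exactly k steps and 3·2ᵏ ≥ ℓ. Put n = 2ᵏ. By Lemma 9, the target tₙ gives the same answers as Q and also has Q(a) as a positive example. It is characterisable by Lemma 13, and it is not equivalent to Q. So the learner fails on tₙ, contrary to assumption.

Hence T halts iff it halts within ℓ steps. This decides the halting problem, a contradiction.

(ii) Enumerate the satisfiable ELIQs q. Using Theorem 2, skip those of infinite width and compute a characterisation for each of the others. Ask about all its examples, and output q if all answers agree with the labels. Any output is equivalent to the target. A satisfiable target of finite width is eventually reached. ∎

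## 8. Outlook

Theorem 2 removes the obstacles to characterisability in DL-Lite_F and determines exactly which ones remain in ELI(HF). It gives no bounds on complexity or on the size of the automata, and it would be useful to know whether polynomial size suffices for DL-Lite_F. Its proof needs the restriction on role inclusions, so the case of full ELHIF is open. We have also not settled whether characterisability by finite examples is decidable for DL-Lite_F. Finally, our temporal results do not address the operators 'now or later' and 'until'.
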